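\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Monte Carlo Method with Convergence Rate $3/2$\\
for the Shapley-Shubik Power Index\\ in Weighted Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the randomized estimation of the Shapley-Shubik indices of all $n$ players in a weighted majority game. The algorithm of Ushioda, Tanaka and Matsui has error of order $M^{-1/2}$ after $O(nM)$ operations. We first sharpen its analysis. We then propose an algorithm whose error decreases like $M^{-3/2}$ for the same work, up to logarithmic factors. For arbitrary weights, it reaches total variation distance $\eps$ in expected time $\tO(n^{5/3}\eps^{-2/3})$, and maximum error $\eps$ in expected time $\tO(n+\min\{n,\eps^{-2}\}^{4/3}\eps^{-2/3})$. The exponent $2/3$ of $1/\eps$ improves both the exponent $2$ of permutation sampling and the exponent $1$ that follows from approximate knapsack counting.\\
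keywords: Games/Voting, Shapley-Shubik index, Monte Carlo algorithm, stratified resampling
\end{abstract}

\section{Introduction}

A voter's share of the votes can be a poor guide to the voter's influence. Shapley and Shubik~\cite{SS} measured influence by the probability of casting the deciding vote when the voters are called in random order. We consider the calculation of this quantity, the S-S index, in weighted majority games, where a coalition wins if its total weight reaches a quota $q$.

Exact calculation is \#P-complete~\cite{DP}. Exact methods include enumeration in $O(n^22^{n/2})$ time~\cite{KW}, dynamic programming with $O(n^2q)$ operations~\cite{Uno}, and formal power series with $O(nq\log q)$ operations~\cite{KT}. Sampling methods~\cite{MS,Bach} avoid the dependence on $q$ at the price of an additive error $\eps$.

The work closest to ours is that of Ushioda, Tanaka and Matsui~\cite{UTM}. Their Algorithm~A2 spends $O(n)$ time per sample. By their Theorem~5 and its corollaries, $O(\eps^{-2})$ samples give maximum error $\eps$, and $O(n''\eps^{-2})$ samples give total variation distance $\eps$, where $n''$ is the number of distinct weights.

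Approximate knapsack counting~\cite{GKM,FJ,CMMZ} offers a better dependence on $\eps$. In particular, Chen, Ma, Mao and Zhang~\cite[Theorem~4.1]{CMMZ} estimate one tail probability of a weighted Bernoulli sum, with additive error $\eps$, in $\tO(n+\eps^{-1})$ time. Such probabilities determine the S-S index, which can therefore be approximated in $\mathrm{poly}(n)\cdot\tO(\eps^{-1})$ time. We know of no published algorithm for the S-S index that is polynomial in $n$ and has a smaller exponent of $1/\eps$.

This paper lowers the exponent to $2/3$ and treats all players in time subquadratic in $n$. Section~\ref{sec:not} fixes the notation. Section~\ref{sec:A2} shows that the factor $n''$ in the bound for Algorithm~A2 can be replaced by $1+\ln n$. Section~\ref{sec:A3} presents our algorithm (Algorithm~A3) and the main results, Theorem~\ref{main} and Corollaries~\ref{cor:tv} and~\ref{cor:max}. Table~\ref{tab} compares the bounds. For example, with distinct weights and total variation distance $1/n$, the time bound falls from $O(n^4)$ in~\cite{UTM} to $\tO(n^{7/3})$.

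\begin{table}[htb]
\caption{Running Time for a Fixed Failure Probability.}\label{tab}
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Property & Algorithm A2~\cite{UTM} & Using~\cite{CMMZ} & This paper\\ \hline
$\max_i|\widehat\varphi_i-\varphi_i|<\eps$ & $O(n\eps^{-2})$ & $\tO(n^{5/2}+n^{3/2}\eps^{-1})$ & $\tO(n+\min\{n,\eps^{-2}\}^{4/3}\eps^{-2/3})$\\ \hline
$\frac12\sum_i|\widehat\varphi_i-\varphi_i|<\eps$ & $O(nn''\eps^{-2})$ & $\tO(n^{5/2}\eps^{-1})$ & $\tO(\min\{n^{5/3}\eps^{-2/3},\,n\eps^{-2}\})$\\ \hline
\end{tabular}
\end{center}
{\small Here $\varphi$ is the S-S index, $\widehat\varphi$ is its estimate, and $\tO$ hides powers of $\log(n/\eps)$. The bounds using~\cite{CMMZ} are our own deduction: that algorithm is called for every player at every node of Lemma~\ref{quad}.}
\end{table}

Several ingredients come from earlier work. We use Owen's integral formula~\cite{Owen}; quadrature for this formula with error bounds from complex analysis appears in~\cite{Quad}. Merging neighboring states of a dynamic program is standard in knapsack counting~\cite{GKM}, and merging at random is a form of stratified resampling~\cite{Kit,LWDL}. The rate $3/2$ has the same origin as in Novak's adaptive integration of monotone functions~\cite{Novak}. In our setting the monotone function is itself \#P-hard to evaluate, and $n$ integrals are needed at once. We form the strata from random coalitions, and we control the $n$ errors together by the level-one inequality~\cite{Tal}.

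\section{Notations and Definitions}\label{sec:not}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A {\em weighted majority game} $G=[q;w_1,\dots,w_n]$ has positive weights and a quota $0<q\le w(N)$, where $w(S)=\sum_{i\in S}w_i$. The weights need not be integers. The {\em S-S index} $\varphi_i$ is the probability that, in a uniformly random ordering of $N$, the accumulated weight first reaches $q$ at player $i$. For players $a$ and $b$, we write $[a,b]=\{i\in N\mid a\le i\le b\}$. The Euclidean norm is denoted by $\|\cdot\|$. As in~\cite{UTM}, the input is sorted.

\begin{assumption}
$w_1\ge w_2\ge\dots\ge w_n$.
\end{assumption}

\noindent
Then $\varphi_1\ge\dots\ge\varphi_n$, and $\sum_i\varphi_i=1$ gives $\varphi_i\le1/i$.

For $p\in[0,1]$, let $B_1,\dots,B_n$ be independent Bernoulli variables with mean $p$. We call $\{i\mid B_i=1\}$ a {\em $p$-random coalition}, and put $Z_A=\sum_{i\in A}w_iB_i$. Owen's formula~\cite{Owen} states that
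\begin{equation}\label{owen}
\varphi_i=\int_0^1f_i(p)\,dp,\qquad f_i(p)=\Pr\left[q-w_i\le Z_{N\setminus\{i\}}<q\right].
\end{equation}

We charge unit time for an arithmetic operation, a comparison, an elementary function and a uniform random number. The inequalities of Hoeffding, Chernoff, Bernstein and McDiarmid are used in their standard forms~\cite{BLM}.

\section{Algorithm A2 and its Analysis}\label{sec:A2}

We need only the following facts from~\cite[Section~4]{UTM}. Each of the $M$ iterations of Algorithm~A2 produces an independent copy of a random variable $L\in N$. The vector $X$ with $X_i=\one[i\le L]/L$ satisfies $\Exp[X]=\varphi$. The output $\varphi^{\rm A2}$ is the average of the $M$ copies of $X$.

\begin{theorem}\label{thmA2}
For any $\eps>0$ and $0<\delta<1$, if $M\ge\dfrac{1+\ln n+2\ln(1/\delta)}{2\eps^2}$, then
\[
\Pr\Big[\frac12\sum_{i\in N}|\varphi^{\rm A2}_i-\varphi_i|<\eps\Big]\ge1-\delta .
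\]
\end{theorem}

\begin{proof}
Since $\sum_i iX_i^2=(L+1)/(2L)\le1$, we have
\begin{equation}\label{A2var}
\sum_{i\in N}i\,\Exp\big[(\varphi_i^{\rm A2}-\varphi_i)^2\big]\le1/M .
\end{equation}
Let $D$ be the total variation distance in the statement. The Cauchy-Schwarz inequality and $\sum_i1/i\le1+\ln n$ give $\Exp[D]\le\frac12\sqrt{(1+\ln n)/M}$. Changing one sample changes $D$ by at most $1/M$. Hence McDiarmid's inequality gives $\Pr[D\ge\Exp[D]+t]\le e^{-2Mt^2}=\delta$ for $t=\sqrt{\ln(1/\delta)/(2M)}$. Finally, $(\Exp[D]+t)^2\le2\Exp[D]^2+2t^2\le\eps^2$.
\end{proof}

An average of independent copies of a nonconstant vector cannot converge faster than $M^{-1/2}$. A better exponent of $\eps$ therefore requires a different algorithm.

\section{Our Algorithm}\label{sec:A3}

We evaluate (\ref{owen}) by quadrature. At each node, we build the distributions of $Z_{N\setminus\{i\}}$ one player at a time, and keep their supports small by merging neighboring atoms at random. Suppose that there are about $K$ groups of atoms, that each has mass about $1/K$, and that the probability of winning varies by about $1/K$ within each. Merging then causes $K$ independent centered errors of size $K^{-2}$, whose sum has size $K^{-3/2}$. The rest of the construction keeps the dependence on $n$ small.

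Fix an integer $M\ge\sqrt n$ and put
\[
\lambda=4\ln(nM)>3,\qquad \eta=e^{-\lambda}=(nM)^{-4},\qquad R=\big\lceil\sqrt{2n\lambda}\,\big\rceil+2 .
\]
We use Fej\'er's second quadrature rule. For $r=1,\dots,R-1$, define
\[
t_r=\frac{r\pi}{R},\qquad p_r=\sin^2\frac{t_r}2,\qquad
\omega_r=\frac{2\sin t_r}{R}\sum_{\substack{1\le k<R\\ k\text{ odd}}}\frac{\sin kt_r}{k},\qquad \rho_r=\min\{r,R-r\}.
\]
The following two lemmas are versions of classical facts. They are proved in the Appendix.

\begin{lemma}\label{quad}
We have $\sum_r|\omega_r|\le6$ and $|\omega_r|\le12\,p_r(1-p_r)/\rho_r$. Moreover, every player $i$ satisfies $\big|\varphi_i-\sum_r\omega_rf_i(p_r)\big|\le14n\eta$.
\end{lemma}

\begin{lemma}[level-one inequality]\label{level}
If an event $\mathcal E$ determined by $B_1,\dots,B_n$ has probability $\alpha$, then $\sum_{i}\big(\Exp[\one_{\mathcal E}(B_i-p)]\big)^2\le\frac12(\lambda\alpha^2+\eta\alpha)$.
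\end{lemma}

For $p=p_r$ and $j\in N$, define
\[
h_{r,j}=\Big(2\lambda p(1-p)\sum_{l\ge j}w_l^2\Big)^{1/2}+\lambda w_j,\qquad
\gamma_{r,j}=\Pr\big[|Z_N-q|\le3h_{r,j}\big]+\frac1n .
\]
The width $h_{r,j}$ is nonincreasing in $j$. The numbers $\gamma_{r,j}$ occur only in the analysis. By Bernstein's inequality, a sum of independent centered variables bounded by $c$, with total variance at most $v$, exceeds $\sqrt{2v\lambda}+\frac23c\lambda$ in absolute value with probability at most $2\eta$. Since $\lambda>3$ and $2\eta\le1/n$, every $A\subseteq[j,n]$ satisfies
\begin{align}
\Pr\big[|Z_A-pw(A)|>h_{r,j}-w_j\big]&\le2\eta,\label{bern}\\
\Pr\big[|Z_{N\setminus A}+pw(A)-q|\le2h_{r,j}\big]&\le\gamma_{r,j},\label{window}
\end{align}
where the second inequality follows from the first. The next lemma shows that, on average over the nodes, the fluctuations of the light players seldom affect the outcome.

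\begin{lemma}\label{few}
For every $j\in N$, we have $\sum_r\gamma_{r,j}=O\big(\lambda\sqrt{n/j}\big)$.
\end{lemma}

\begin{proof}
Put $v_l=\min\{w_l,w_j\}$, $V=\sum_lv_l$ and $\theta=\sqrt{\lambda/j}$. Then $V\ge jw_j$ and $\sum_{l\ge j}w_l^2\le w_jV\le V^2/j$, so
\[
h_{r,j}\le V\big(\theta\sqrt{2p_r(1-p_r)}+\theta^2\big).
\]
For $r<r'$, put $s_\pm=\sin\frac{t_{r'}\pm t_r}{2}$. Elementary trigonometry gives
\[
p_{r'}-p_r=s_+s_-,\qquad \sqrt{p_r(1-p_r)}+\sqrt{p_{r'}(1-p_{r'})}\le s_+,\qquad s_+\ge s_-\ge\frac{r'-r}{R}.
\]
Call the pair {\em far} if $r'-r\ge10R\theta$. A far pair has $\theta\le s_-/10$, and thus
\[
3h_{r,j}+3h_{r',j}\le3V(\sqrt2\,\theta s_++2\theta^2)<\tfrac12Vs_+s_- .
\]

Take independent uniform variables $U_l$ on $[0,1]$, and realize $Z_N$ at node $r$ as $Y_r=\sum_lw_l\one[U_l\le p_r]$. Then $Y_{r'}-Y_r\ge\sum_lv_l\one[p_r<U_l\le p_{r'}]$. The last sum has independent terms in $[0,w_j]$ and mean $Vs_+s_-$. For a far pair, Chernoff's bound shows that it is below half its mean with probability at most
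\[
\exp\big(-Vs_+s_-/(8w_j)\big)\le\exp(-100j\theta^2/8)\le\eta .
\]
Hence, except with probability $R^2\eta$, the set $\{r\mid |Y_r-q|\le3h_{r,j}\}$ contains no far pair and has at most $1+10R\theta$ elements. Taking expectations, we obtain $\sum_r\gamma_{r,j}\le1+10R\theta+R^3\eta+R/n=O(\lambda\sqrt{n/j})$.
\end{proof}

We now describe the computation at one node $r$, with $p=p_r$. Let $S_1,\dots,S_M$ be independent $p$-random coalitions, called {\em samples}. For $1\le b<n$, a sample $S$ is {\em active at $b$} if
\[
\big|w(S\cap[1,b'])+pw([b'+1,n])-q\big|\le2h_{r,b'+1}\qquad(\forall b'\in[1,b]).
\]

A {\em list} is a finitely supported nonnegative measure on $\mathbb R$, stored with its atoms in increasing order. We maintain an interval $A$ of remaining players and a list that stands for the distribution of $Z_{N\setminus A}$. A {\em move} removes an end player $l$ from the interval and leaves $A=[a,b]$. Its parameters are as follows.
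\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $j$ & window $J$ & $K$ & $\tau$\\ \hline
{\em head move} ($a=1$) & $b+1$ & $\{x\mid |x-pw(N\setminus A)|\le h_{r,j}\}$ & $M$ & $\rho_r/M$\\ \hline
{\em tail move} ($a\ge2$) & $a$ & $\{x\mid |x+pw(A)-q|\le h_{r,j}\}$ & $\lceil M/\rho_r\rceil$ & $1/M$\\ \hline
\end{tabular}
\end{center}
The {\em markers} of the move are the numbers $T_m=q-w(S_m\cap A)$ for $1\le m\le K$, except that a head move omits the samples that are not active at $b$.

\begin{description}
\item[\underline{Procedure Move}] (input: a list $\mu$)
\item[Step 1:] Put $\mu_1(x):=(1-p)\mu(x)+p\mu(x-w_l)$.
\item[Step 2:] Let $\mu_2$ be the restriction of $\mu_1$ to $J$.
\item[Step 3:] Scan the atoms of $\mu_2$ in increasing order and group them into {\em cells}. The next atom $x$ starts a new cell if the current cell $C$ satisfies $\mu_2(C)+\mu_2(x)>\tau$, or if a marker lies in $(\max C,x]$. Otherwise, $x$ joins $C$.
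\item[Step 4:] Independently for each cell $C$, choose one $x\in C$ with probability $\mu_2(x)/\mu_2(C)$ and give it the whole mass $\mu_2(C)$. Return the resulting list $\mu_3$.
\end{description}

\begin{description}
\item[\underline{Procedure Split}] (input: a list $\mu$ and an interval $[a,b]$)
\item[Step 1:] If $a=b$, put $\widehat f_{r,a}:=\sum_{q-w_a\le x<q}\mu(x)$ and return. Else, put $c:=\lfloor(a+b)/2\rfloor$.
\item[Step 2:] Starting from $\mu$ and $[a,b]$, remove $b,b-1,\dots,c+1$ by successive moves. Call Split on the resulting list and $[a,c]$.
\item[Step 3:] Starting again from $\mu$ and $[a,b]$, remove $a,a+1,\dots,c$ by successive moves. Call Split on the resulting list and $[c+1,b]$.
\end{description}

\begin{description}
\item[\underline{Algorithm A3}]
\item[Step 0:] Set $r:=1$.
\item[Step 1:] Take fresh samples with $p=p_r$. Generate the first $\lceil M/\rho_r\rceil$ of them completely. Generate each of the others in the order of players $1,2,\dots$, only until it ceases to be active. Store the prefix sums of the weights, and the active samples for each $b$.
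\item[Step 2:] Call Split on the unit mass at $0$ and the interval $[1,n]$.
\item[Step 3:] If $r=R-1$, output $\varphi_i^{\rm A3}:=\sum_{s=1}^{R-1}\omega_s\widehat f_{s,i}$ $(\forall i\in N)$. Else, increase $r$ by one and return to Step~1.
\end{description}

The following is our main theorem. Its constants are absolute.

\begin{theorem}\label{main}
For every weighted majority game and every integer $M\ge\sqrt n$, the following hold.

{\rm(1)} The expected running time of Algorithm~A3 is $O\big(nM\log^3(nM)\big)$.

{\rm(2)} $\displaystyle\Exp\big[\|\varphi^{\rm A3}-\varphi\|^2\big]=O\Big(\frac{n\log^3(nM)}{M^3}\Big)$.
\end{theorem}

\begin{proof}
Every list has total mass at most $1$. Step~1 of a move is an exact convolution, Step~2 only deletes mass, and Step~4 preserves each mass in conditional expectation. By induction, the lists of a move leaving $A$ satisfy
\begin{equation}\label{dom}
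\Exp[\mu_k(x)]\le\Pr[Z_{N\setminus A}=x]\qquad(k=1,2,3).
\end{equation}

The sequence of moves is deterministic and is the same at all nodes. There is one head move for each $b\in[1,n-1]$. At each of the $\lceil\log_2n\rceil$ levels of the recursion, each player is removed at most once. Thus there are $O(n\lambda)$ moves per node. We also note that $\sum_r1/\rho_r=O(\lambda)$ and $R=O(\sqrt{n\lambda})=O(M\lambda)$.

\medskip\noindent
(1) Consider a move with $\nu$ markers. At most $\nu$ boundaries between cells are caused by markers. At any other boundary, the two adjacent cells have total mass greater than $\tau$. Hence the output has at most $1+\nu+2\mu_2(\mathbb R)/\tau$ atoms.

For a head move, (\ref{window}) applied to $[b+1,n]$ shows that a sample is active at $b$ with probability at most $\gamma_{r,j}$, so $\Exp[\nu]\le M\gamma_{r,j}$. For a tail move, (\ref{dom}) and (\ref{window}) give $\Exp[\mu_2(\mathbb R)]\le\gamma_{r,j}$. In both cases, the expected number of markers and output atoms is $O(1+M/\rho_r+M\gamma_{r,j})$. By Lemma~\ref{few}, the sum of this quantity over $r$ is $O(M\lambda\sqrt{n/j})$.

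We claim that the removed player satisfies $l\le2j$. For a head move, $l=j$. In Step~3 of Split, $l=j-1$. The remaining case is Step~2 of a call on $[a,b]$ with $a\ge2$, where $j=a$ and $l\le b$. Every such call has $b\le2a$. Indeed, every right half $[c+1,b]$ satisfies $b\le2c$, and the property passes to subintervals. This proves the claim, and so
\[
\sum_{\text{moves}}j^{-1/2}\le\lceil\log_2n\rceil\sum_{l=1}^n\sqrt{2/l}=O(\lambda\sqrt n).
\]
Therefore the expected total number of markers and atoms is $O(nM\lambda^2)$. Each marker is obtained in constant time from the prefix sums, and sorting costs $O(\lambda)$ per marker. The rest of a move takes linear time, and each list is the input of at most two moves. All moves together thus take expected time $O(nM\lambda^3)$.

Generating the samples takes expected time
\[
O\Big(\sum_r\Big(n\lceil M/\rho_r\rceil+M+M\sum_{j}\gamma_{r,j}\Big)\Big)=O(nM\lambda).
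\]
The numbers $\omega_r$ and $h_{r,j}$ are calculated in $O(R^2+nR)=O(nM\lambda)$ time. This proves~(1).

\medskip\noindent
(2) {\em Decomposition of the error.} For $i\in A$, put
\[
g_{A,i}(x)=\Pr[q-w_i\le x+Z_{A\setminus\{i\}}<q].
\]
Follow the $n-1$ moves that lead from $N$ to $\{i\}$ at node $r$. The quantity $\sum_x\mu(x)g_{A,i}(x)$ starts at $f_i(p_r)$ and ends at $\widehat f_{r,i}$. Step~1 of a move preserves it, because
$g_{A\cup\{l\},i}(x)=(1-p)g_{A,i}(x)+pg_{A,i}(x+w_l)$.

For a move $e$ at node $r$, define vectors $\beta_{r,e},\xi_{r,e}\in\mathbb R^N$ as follows. If $e$ is one of the moves leading to $\{i\}$, their $i$th coordinates are
\[
\beta_{r,e,i}=\sum_x(\mu_1-\mu_2)(x)\,g_{A,i}(x),\qquad
\xi_{r,e,i}=\sum_x(\mu_3-\mu_2)(x)\,g_{A,i}(x).
\]
All other coordinates are zero. With $f=(f_1,\dots,f_n)$, we obtain
\begin{equation}\label{dec}
\varphi^{\rm A3}-\varphi=\Big(\sum_r\omega_rf(p_r)-\varphi\Big)-\sum_{r,e}\omega_r\beta_{r,e}+\sum_{r,e}\omega_r\xi_{r,e}.
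\end{equation}
By Lemma~\ref{quad}, the first term has squared norm $O(n^3\eta^2)=O(M^{-3})$.

\smallskip\noindent
{\em The deleted mass.} We claim that $\Exp[\beta_{r,e,i}]\le2\eta$. For a head move, (\ref{dom}) and (\ref{bern}) bound the expected deleted mass by $2\eta$. For a tail move, let $x\notin J$. The event $q-w_i\le x+Z_{A\setminus\{i\}}<q$ implies $|x+Z_{A\setminus\{i\}}+pw_i-q|\le w_i\le w_j$, and hence
\[
|Z_{A\setminus\{i\}}-pw(A\setminus\{i\})|>h_{r,j}-w_j .
\]
So $g_{A,i}(x)\le2\eta$ by (\ref{bern}), and the claim follows.

Since $0\le\beta_{r,e,i}\le1$, we also have $\Exp[\beta_{r,e,i}^2]\le2\eta$. By Minkowski's inequality in each coordinate, the second term of (\ref{dec}) has expected squared norm at most $n(6n)^2\cdot2\eta=O(M^{-3})$.

\smallskip\noindent
{\em The variance of one move.} In the analysis, we regard all samples as fully drawn in advance. Each $\xi_{r,e}$ has mean zero given the samples and all earlier moves. These vectors are therefore orthogonal, and
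\begin{equation}\label{orth}
\Exp\Big\|\sum_{r,e}\omega_r\xi_{r,e}\Big\|^2=\sum_{r,e}\omega_r^2\,\Exp\|\xi_{r,e}\|^2 .
\end{equation}
Fix a move. Let $T=q-Z_A$, formed from variables $B_i$ that are independent of the algorithm. Given the cells, put $x_C=\min C$ and $\alpha_C=\Pr[x_C<T\le\max C]$, so that $\sum_C\alpha_C\le1$. We have
\[
g_{A,i}(x)=\Pr[T\le x\mid B_i=1]-\Pr[T\le x\mid B_i=0]=\frac{\Exp\big[\one[T\le x](B_i-p)\big]}{p(1-p)} .
\]
For $x\in C$, Lemma~\ref{level} applied to the event $\{x_C<T\le x\}$ gives
\[
\sum_{i\in A}\big(g_{A,i}(x)-g_{A,i}(x_C)\big)^2\le\frac{\lambda\alpha_C^2+\eta\alpha_C}{2p^2(1-p)^2}.
\]
The choices in different cells are independent. A cell with one atom contributes no variance, and every other cell has mass at most $\tau$. The variance of $g_{A,i}$ at the chosen atom is at most its mean squared distance from $g_{A,i}(x_C)$. Together with the bound on $|\omega_r|$ in Lemma~\ref{quad}, this yields
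\begin{equation}\label{var}
\omega_r^2\,\Exp\|\xi_{r,e}\|^2\le\frac{72\tau^2}{\rho_r^2}\Big(\lambda\,\Exp\Big[\sum_C\alpha_C^2\Big]+\eta\Big).
\end{equation}

\smallskip\noindent
{\em The effect of the markers.} Let $T'$ be a further independent copy of $T$. Then $\Exp[\sum_C\alpha_C^2]$ is the probability that $T$ and $T'$ lie in the same interval $(x_C,\max C]$. These intervals are contained in $J$ and contain no marker. So this event implies one of the following events, neither of which involves the cells:
\begin{itemize}
\item[(a)] $T\in J$, and none of $T_1,\dots,T_K$ lies in the closed interval between $T$ and $T'$;
\item[(b)] some omitted $T_m$ lies in $J$.
\end{itemize}
Given $T$, the variables $T',T_1,\dots,T_K$ are independent and identically distributed. Even when there are ties, at most two of them have none of the others in the closed interval between themselves and $T$. By symmetry, (a) has probability at most $2\Pr[T\in J]/(K+1)$.

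Event (b) concerns only head moves. If $S_m$ is not active at $b$ and $T_m\in J$, then some $b'\le b$ satisfies
\[
\big|w(S_m\cap[b'+1,b])-pw([b'+1,b])\big|>2h_{r,b'+1}-h_{r,b+1}\ge h_{r,b'+1}.
\]
By (\ref{bern}) and a union bound, (b) has probability at most $2Mn\eta\le2\gamma_{r,j}/M$. For a head move, (\ref{window}) also gives $\Pr[T\in J]\le\gamma_{r,j}$.

Hence $\Exp[\sum_C\alpha_C^2]$ is at most $4\gamma_{r,j}/M$ for a head move and at most $2\rho_r/M$ for a tail move. Substituting in (\ref{var}), we obtain
\[
\omega_r^2\,\Exp\|\xi_{r,e}\|^2=
\begin{cases}
O(\lambda\gamma_{r,j}/M^3)&\text{for a head move},\\
O(\lambda/(\rho_rM^3))&\text{for a tail move}.
\end{cases}
\]
By Lemma~\ref{few}, the head moves contribute $O\big(\lambda^2M^{-3}\sum_j\sqrt{n/j}\big)=O(n\lambda^2/M^3)$ to (\ref{orth}). The tail moves contribute $O\big(n\lambda^2M^{-3}\sum_r1/\rho_r\big)=O(n\lambda^3/M^3)$. Thus each of the three terms of (\ref{dec}) has expected squared norm $O(n\lambda^3/M^3)$.
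\end{proof}

We next convert Theorem~\ref{main} into guarantees of the form used in~\cite{UTM}.

\begin{corollary}\label{cor:tv}
For any $0<\eps,\delta<1$, we can calculate a vector $\widehat\varphi$ with either of the following guarantees.

{\rm(1)} $\Pr\big[\|\widehat\varphi-\varphi\|<\eps\big]\ge1-\delta$, in expected time $O\big(n^{4/3}\eps^{-2/3}\log^4(n/\eps)\log(2/\delta)\big)$.

{\rm(2)} $\Pr\big[\frac12\sum_i|\widehat\varphi_i-\varphi_i|<\eps\big]\ge1-\delta$, in expected time $O\big(n^{5/3}\eps^{-2/3}\log^4(n/\eps)\log(2/\delta)\big)$.
\end{corollary}

\begin{proof}
(1) We first obtain mean squared error at most $\eps^2/32$. If $n\le\eps^{-4}$, we run Algorithm~A3 with $M=\lceil c_0n^{1/3}\eps^{-2/3}\ln(n/\eps)\rceil\ge\sqrt n$, where $c_0$ is a large absolute constant. If $n>\eps^{-4}$, we run Algorithm~A2 with $\lceil32/\eps^2\rceil$ samples and use (\ref{A2var}); in this case $n\eps^{-2}\le n^{4/3}\eps^{-2/3}$.

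Call a run {\em good} if its error has norm less than $\eps/2$. By Markov's inequality, a run is good with probability at least $7/8$. Let $k$ be the least odd integer with $k\ge32\ln(1/\delta)$, and let $\widehat\varphi$ be the coordinatewise median of $k$ independent runs. By Hoeffding's inequality, at least $3k/4$ runs are good with probability at least $1-e^{-k/32}\ge1-\delta$. In that case, for each $i$, at least $k/4$ good runs have error at least $|\widehat\varphi_i-\varphi_i|$ in coordinate $i$. Summing the squares over $i$ gives $(k/4)\|\widehat\varphi-\varphi\|^2<k\eps^2/4$.

(2) Apply (1) with accuracy $\eps/\sqrt n$ and use the Cauchy-Schwarz inequality.
\end{proof}

For the maximum error, the number of players can first be reduced to $O(\eps^{-2})$. The following lemma is a quantitative statement in the spirit of the limit theorem of Shapiro and Shapley~\cite{ShSh}.

\begin{lemma}\label{reduce}
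Let $2\le k<n$ and $W=w([k+1,n])$. Replace players $k+1,\dots,n$ by $k$ players of weight $W/k$, and let $\varphi'$ be the S-S index of the new game. Then $|\varphi_i-\varphi'_i|\le20/\sqrt{k-1}$ for each of the original players $i\le k$.
\end{lemma}

\begin{proof}
Fix $i\le k$, and put $m=k-1$ and $V=mw_k+W$. With independent uniform variables $U_l$ on $[0,1]$, define
\[
H(p)=pW+\sum_{l\le k,\ l\ne i}w_l\one[U_l\le p].
\]
Let $\Delta$ be the maximum distance between the empirical distribution function of these $m$ variables and the uniform one. The Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Mas}, $\Pr[\Delta>x]\le2e^{-2mx^2}$, gives $\Exp[\Delta]\le\sqrt{\pi/(2m)}$. For $p<p'$, we have $H(p')-H(p)\ge V(p'-p-2\Delta)$. Therefore, for all $t$ and all $h\ge0$,
\[
\int_0^1\Pr\big[|H(p)-t|\le h\big]\,dp\le\frac{2h}V+\sqrt{\frac{2\pi}m}.
\]

In either game, the weight of a $p$-random coalition of the players other than $i$ is distributed as $H(p)+\zeta$, where $\zeta$ is centered and independent of $H(p)$. The variance of $\zeta$ is at most $w_kW/4$ in the old game and $W^2/(4k)$ in the new one. Both are at most $\sigma^2:=V^2/(4m)$. By Chebyshev's inequality,
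\[
\big|\Pr[H(p)+\zeta\ge t]-\Pr[H(p)\ge t]\big|
\le\Exp\min\Big\{1,\frac{\sigma^2}{(H(p)-t)^2}\Big\}
=\int_0^1\Pr\Big[|H(p)-t|\le\frac{\sigma}{\sqrt y}\Big]dy .
\]
The integral of the right side over $p$ is at most $4\sigma/V+\sqrt{2\pi/m}\le5/\sqrt m$. We apply this bound in (\ref{owen}) to both games, with $t=q-w_i$ and $t=q$.
\end{proof}

\begin{corollary}\label{cor:max}
For any $0<\eps,\delta<1$, we can calculate $\widehat\varphi$ with $\Pr[\forall i\in N,\ |\widehat\varphi_i-\varphi_i|<\eps]\ge1-\delta$ in expected time
\[
O\big(n+\min\{n,\eps^{-2}\}^{4/3}\eps^{-2/3}\log^4(2/\eps)\log(2/\delta)\big).
\]
\end{corollary}

\begin{proof}
Put $k=\lceil1600/\eps^2\rceil+1$. If $n\le2k$, use Corollary~\ref{cor:tv}~(1). Otherwise, sort the $2k$ players of the game in Lemma~\ref{reduce}, and apply Corollary~\ref{cor:tv}~(1) to that game with accuracy $\eps/2$. Output the resulting estimates for the original players $i\le k$. Output $0$ for $i>k$, which suffices because $\varphi_i\le1/k<\eps$.
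\end{proof}

For fixed $\delta$, this time is $O(n\eps^{-4/3}\log^4(2/\eps))$ for all $n$ and $\eps$. Thus the bound $O(n\eps^{-2})$ of Algorithm~A2 is improved even when the time is required to be linear in $n$.

\section{Conclusion}

We showed that $O(\eps^{-2}\log(n/\delta))$ samples suffice for Algorithm~A2 in total variation distance. We then proposed Algorithm~A3, which lowers the exponent of $1/\eps$ to $2/3$ for the Euclidean, maximum and total variation errors.

Up to logarithmic factors, Corollary~\ref{cor:tv}~(2) is the better of our two total variation bounds when $\eps<n^{-1/2}$, and Theorem~\ref{thmA2} is the better one otherwise. If only one player's index is needed at moderate accuracy, the single-player bound of~\cite{UTM} or the algorithm of~\cite{CMMZ} can still be faster. Unlike Algorithm~A2, our algorithm is not exactly unbiased and need not preserve the order of the players. We have not tested it numerically, and we do not know whether the exponent $2/3$ is optimal.

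\section*{APPENDIX (Quadrature rule and level-one inequality)}

\begin{proof}[Proof of Lemma~\ref{quad}]
We use the classical bound $|\sum_{k=1}^m(\sin kt)/k|\le2$, valid for all $m$ and $t$. The even terms form one half of a sum of the same type, so the odd terms sum to at most $3$ in absolute value. Hence $|\omega_r|\le6(\sin t_r)/R$. The first two claims follow, since $p_r(1-p_r)=(\sin^2t_r)/4$ and $\sin t_r\ge2\rho_r/R$.

Put $F(t)=f_i(\sin^2(t/2))$. Since $f_i$ is a polynomial of degree less than $n$, we can write $F(t)=\sum_{k=0}^{n-1}c_k\cos kt$. By (\ref{owen}), $\varphi_i=\frac12\int_0^\pi F(t)\sin t\,dt$.

For $1\le k,l<R$, the sum $\sum_r\sin kt_r\sin lt_r$ equals $R/2$ if $k=l$ and $0$ otherwise. It follows that
\[
\sum_r\omega_r\frac{\sin lt_r}{\sin t_r}=\frac{\one[l\text{ is odd}]}{l}=\frac12\int_0^\pi\sin lt\,dt .
\]
For $k\le R-2$, the product $\cos kt\sin t$ is a linear combination of these sines. Thus the rule is exact on the terms of $F$ with $k\le R-2$.

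The polynomial $f_i(p)$ is the sum of $p^{|S|}(1-p)^{n-1-|S|}$ over a family of subsets $S\subseteq N\setminus\{i\}$. Hence $|f_i(p)|\le(|p|+|1-p|)^{n-1}$ for complex $p$. If $t$ has imaginary part $y$, then $|\sin(t/2)|^2+|\cos(t/2)|^2=\cosh y\le e^{y^2/2}$, so $|F(t)|\le e^{ny^2/2}$. For $k\ge1$, shifting the path of $c_k=\frac1\pi\int_{-\pi}^{\pi}F(t)e^{\mathrm{i}kt}dt$ to the height $y=k/n$ gives $|c_k|\le2e^{-k^2/(2n)}$. This is at most $2\eta$ for $k\ge R-1$. The terms with $k\ge R-1$ therefore cause an error of at most $(1+\sum_r|\omega_r|)\cdot2n\eta\le14n\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{level}]
We may assume $\alpha>0$. Put $u_i=\Exp[B_i-p\mid\mathcal E]$. Jensen's inequality and Hoeffding's lemma, $\Exp[e^{s(B_i-p)}]\le e^{s^2/8}$, give
\[
\alpha e^{4\|u\|^2}\le\Exp\Big[\exp\Big(4\sum_iu_i(B_i-p)\Big)\Big]\le e^{2\|u\|^2}.
\]
Thus the sum in the lemma, which equals $\alpha^2\|u\|^2$, is at most $\frac12\alpha^2\ln(1/\alpha)$. Finally, $\ln(1/\alpha)=\lambda+\ln(\eta/\alpha)\le\lambda+\eta/\alpha$.
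\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} Bachrach, Y., Markakis, E., Resnick, E., Procaccia, A.~D., Rosenschein, J.~S., and Saberi, A. Approximating power indices: theoretical and empirical analysis. {\em Autonomous Agents and Multi-Agent Systems}, {\bf 20} (2010), 105--122.

\bibitem{BLM} Boucheron, S., Lugosi, G., and Massart, P. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CMMZ} Chen, L., Ma, B., Mao, Y., and Zhang, G. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

\bibitem{DP} Deng, X. and Papadimitriou, C.~H. On the complexity of cooperative solution concepts. {\em Mathematics of Operations Research}, {\bf 19} (1994), 257--266.

\bibitem{FJ} Feng, W. and Jin, C. Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267, 2024.

\bibitem{GKM} Gopalan, P., Klivans, A., Meka, R., \v{S}tefankovi\v{c}, D., Vempala, S., and Vigoda, E. An FPTAS for \#Knapsack and related counting problems. In {\em Proc. of FOCS}, 817--826, 2011.

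\bibitem{KT} Kakimura, N. and Terai, Y. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995, 2025.

\bibitem{Kit} Kitagawa, G. Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. {\em Journal of Computational and Graphical Statistics}, {\bf 5} (1996), 1--25.

\bibitem{KW} Klinz, B. and Woeginger, G.~J. Faster algorithms for computing power indices in weighted voting games. {\em Mathematical Social Sciences}, {\bf 49} (2005), 111--116.

\bibitem{LWDL} Li, Y., Wang, W., Deng, K., and Liu, J.~S. Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975, 2020.

\bibitem{MS} Mann, I. and Shapley, L.~S. Values of large games IV: evaluating the electoral college by Montecarlo techniques. The RAND Corporation, RM-2651, 1960.

\bibitem{Mas} Massart, P. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\em Annals of Probability}, {\bf 18} (1990), 1269--1283.

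\bibitem{Quad} Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S.~L. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

\bibitem{Novak} Novak, E. Quadrature formulas for monotone functions. {\em Proceedings of the American Mathematical Society}, {\bf 115} (1992), 59--68.

\bibitem{Owen} Owen, G. Multilinear extensions of games. {\em Management Science}, {\bf 18} (1972), 64--79.

\bibitem{ShSh} Shapiro, N.~Z. and Shapley, L.~S. Values of large games I: a limit theorem. {\em Mathematics of Operations Research}, {\bf 3} (1978), 1--9.

\bibitem{SS} Shapley, L.~S. and Shubik, M. A method for evaluating the distribution of power in a committee system. {\em American Political Science Review}, {\bf 48} (1954), 787--792.

\bibitem{Tal} Talagrand, M. How much are increasing sets positively correlated? {\em Combinatorica}, {\bf 16} (1996), 243--258.

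\bibitem{Uno} Uno, T. Efficient computation of power indices for weighted majority games. In {\em Proc. of ISAAC}, LNCS {\bf 7676}, 679--689, 2012.

\bibitem{UTM} Ushioda, Y., Tanaka, M., and Matsui, T. Monte Carlo methods for calculating Shapley-Shubik power index in weighted majority games. arXiv:2101.02841, 2021.

\end{thebibliography}
\end{document}
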